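# A Short Proof of Consistency for a Graph-Based Estimator of the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a probability density on $\mathbb{R}^d$. Biau, Cadre and Pelletier estimate the number of connected components of the level set $\{f\ge t\}$ by means of a neighborhood graph on the observations at which a density estimator is at least $t$, and they bound the probability of error using differential geometry. We give a short proof of their bound from the mean value theorem and a union bound over the cells of a grid. The argument also yields a sharper inequality, in which the gradient of the density estimator does not appear and the exponential term has explicit constants depending only on $t$ and $d$.

*Index Terms* — Cluster analysis, Level set, Neighborhood graph, Hausdorff distance.

*AMS Classification:* 62G05, 62G20, 62H30.

## 1 Introduction

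Many clustering methods must be told how many groups to look for, so it is natural to ask whether this number can be learned from the data. The definition of Hartigan [6] makes the question precise. For a density $f$ on $\mathbb{R}^d$ and a level $t>0$, the clusters are the connected components of

$$\mathcal{L}(t)=\{x\in\mathbb{R}^d: f(x)\ge t\},$$

and the quantity to be estimated is their number $k(t)$.

After related work by Cuevas, Febrero and Fraiman [5], Biau, Cadre and Pelletier [1] studied the following rule. Keep the observations at which a density estimator $f_n$ is at least $t$, join those at distance at most $r_n$, and count the components of the graph. Their main result, Theorem 3.1 of [1], bounds the probability that this count differs from $k(t)$. The proof first shows that $k(\cdot)$ is constant near $t$. It then uses the gradient of $f_n$ to count the components of $\{f_n\ge t\}$, and compares that set with the graph through a covering by balls. The masses of the balls are estimated in two propositions on tubular neighborhoods.

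Later analyses modify the rule or its hypotheses. Maier, Hein and von Luxburg [8] assume boundaries of bounded curvature and delete small components. Bobrowski, Mukherjee and Taylor [2] compare estimates at two levels, and Jiang [7] removes false clusters in a second pass. Closest to the present note is Section 5 of Rinaldo and Wasserman [9], where the graph built from a kernel estimator is analyzed through the uniform error of that estimator. There, as in the work of Steinwart [10] on thick level sets, the required geometry of the level sets is a hypothesis.

Our purpose is to prove the theorem of [1] directly, geometry included. We use one geometric fact: on a grid of mesh proportional to $r$, every point where $f\ge t-cr$ is close to a whole cell on which $f\ge t+cr$. This shows at once that every vertex is near $\mathcal{L}(t)$ and, if all such cells are occupied, that every point of $\mathcal{L}(t)$ is near a vertex. Since the cells are disjoint, the obvious lower bound on their mass also bounds their number. The constancy of $k(\cdot)$, the topology of $\{f_n\ge t\}$, covering numbers and tubular neighborhoods all drop out of the proof.

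Several ingredients are not new. The union bound over empty regions is used in [1]. Lemma 3.1 is a standard property of single linkage, and arguments of the same kind appear in Carlsson and Mémoli [3] and in Chaudhuri, Dasgupta, Kpotufe and von Luxburg [4]. The geometric fact is a grid version of the classical interior cone property of $\mathcal{C}^1$ domains. Our contribution is to put it in a form that replaces all the steps listed above. No result from these references is used in the proofs.

Section 2 fixes the setting, and Section 3 states and proves the bound, with the geometric fact established in Appendix A. Appendix B is not part of the proof. It shows that two conditions used tacitly in [1] cannot be omitted.

## 2 Notation and assumptions

Let $X_1,\dots,X_n$ be independent observations with density $f$ and distribution $\mu$. As in [1], the level $t>0$ belongs to the range of $f$, and $k(t)$ is finite. We write $B(x,r)$ for the closed Euclidean ball and $\|\cdot\|_\infty$ for the supremum norm over $\mathbb{R}^d$.

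Given an estimator $f_n$ of $f$ and a radius $r_n>0$, set

$$S_n=\{X_i: f_n(X_i)\ge t\}\qquad\text{and}\qquad \Delta_n=\max_{1\le i\le n}|f_n(X_i)-f(X_i)|.$$

The *$r$-graph* of a finite set joins two of its points when their distance is at most $r$. The estimator $k_n(t)$ is the number of connected components of the $r_n$-graph of $S_n$.

The two assumptions stated in [1] are the following.

**Assumption 1** The density $f$ is continuously differentiable near $\{f=t\}$, and $\nabla f$ has no zero on $\{f=t\}$.

**Assumption 2** Almost surely, $f_n$ is continuously differentiable.

Two further conditions are used in [1] without appearing in the statement of the theorem.

**Assumption 3**

(a) $r_n\to0$.

(b) The set $\mathcal{L}(t-\eta)$ is bounded for some $\eta>0$.

Condition (a) is a hypothesis of Proposition A.2 of [1]. As for (b), the covering argument of [1] takes $\mathcal{L}(t)$ to be compact, and the proof of Lemma 3.2 there places $\mathcal{L}(t-\varepsilon)\setminus\mathcal{L}(t+\varepsilon)$ inside a neighborhood of $\{f=t\}$, which may be chosen bounded. Condition (b) holds whenever $f$ vanishes at infinity. The theorem of [1] is false if either condition is dropped (see Appendix B).

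Finally, for $r>0$, we partition $\mathbb{R}^d$ into the cubes

$$s\big(z+[0,1)^d\big),\quad z\in\mathbb{Z}^d,\qquad\text{where } s=\frac{r}{6\sqrt d},$$

and call them *$r$-cells*.

## 3 Main result

**Theorem 3.1** *Let $f$ be continuous and satisfy Assumptions 1 and 3 (b), and put $a=t(6\sqrt d)^{-d}$. There exists $c>0$, depending only on $f$ and $t$, such that for every $n$, every estimator $f_n$ and every $r_n\le c$,*

$$\mathbb{P}\big(k_n(t)\ne k(t)\big)\le \frac{\exp(-anr_n^d)}{a r_n^d}+\mathbb{P}(\Delta_n>cr_n).\tag{3.1}$$

This contains the theorem of Biau, Cadre and Pelletier, for which continuity of $f$ need not be assumed.

**Corollary 3.1 (Theorem 3.1 of [1])** *Under Assumptions 1, 2 and 3, let $0<\varepsilon_n=\mathrm{o}(r_n)$, and let $V$ be any neighborhood of $\{f=t\}$ with $\inf_V\|\nabla f\|>0$. Then, for some $C_1,C_2>0$ and all $n$,*

$$\begin{aligned}\mathbb{P}\big(k_n(t)\ne k(t)\big)\le{}& C_1r_n^{-d}\exp(-C_2nr_n^d)+2\,\mathbb{P}\big(\|f_n-f\|_\infty>\varepsilon_n\big)\\&+\mathbb{P}\Big(\inf_V\|\nabla f_n\|<\tfrac12\inf_V\|\nabla f\|\Big).\end{aligned}\tag{3.2}$$

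*The inequality remains true with the last term deleted and the factor $2$ replaced by $1$.*

Theorem 3.1 also covers estimators that Assumption 2 excludes. For instance, let $f$ be a Lipschitz density satisfying Assumption 1. Such a density is bounded and vanishes at infinity. Let $f_n$ be the histogram on cubes of side $h_n$, and suppose that

$$r_n\to0,\qquad h_n=\mathrm{o}(r_n),\qquad nh_n^dr_n^2/\log n\to\infty.$$

Given $X_i$, the variable $nh_n^df_n(X_i)-1$ is binomial with parameters $n-1$ and $h_n^d(f(X_i)+\mathrm{O}(h_n))$. Bernstein's inequality therefore gives $\mathbb{P}(\Delta_n>cr_n)\le 2n\exp(-bnh_n^dr_n^2)$ for some $b>0$ and all large $n$. Both terms of (3.1) are then summable, so almost surely $k_n(t)=k(t)$ for all large $n$.

**Remark** Avoiding tubular neighborhoods matters under Assumption 1. If $f(u,v)=t+v-|u|^{3/2}$ near the origin of $\mathbb{R}^2$, then $f$ is $\mathcal{C}^1$ there with non-zero gradient, yet no closed disc contained in $\mathcal{L}(t)$ passes through the origin. The inner tangent balls constructed in the appendix of [1] thus require more smoothness than is assumed. The argument below needs only $\mathcal{C}^1$.

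We begin the proof with a deterministic lemma.

**Lemma 3.1** *Let $L\subset\mathbb{R}^d$ be a compact set whose connected components $\mathcal{C}_1,\dots,\mathcal{C}_k$ are at mutual distances greater than $2r$. Let $S$ be a finite set such that*

*(i) every point of $S$ is within distance $r/2$ of a point of $L$;*

*(ii) every point of $L$ is within distance $r/2$ of a point of $S$.*

*Then the $r$-graph of $S$ has exactly $k$ connected components.*

**Proof** Let $S^l=\{x\in S:B(x,r/2)\cap\mathcal{C}_l\neq\emptyset\}$. By (i), these sets cover $S$. By (ii), the balls $B(x,r/2)$, $x\in S^l$, cover $\mathcal{C}_l$, so $S^l$ is not empty. For $l\ne l'$, a point of $S^l$ and a point of $S^{l'}$ are more than $r$ apart. Hence the $S^l$ are disjoint and no edge joins two of them.

Suppose that some $S^l$ splits into two non-empty parts with no edge between them. The unions of the balls $B(x,r/2)$ over the two parts are then disjoint closed sets which together cover $\mathcal{C}_l$, and each meets $\mathcal{C}_l$. This is impossible because $\mathcal{C}_l$ is connected. $\square$

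**Proof of Theorem 3.1** The set $\mathcal{L}(t)$ is compact, so its finitely many components are at positive mutual distances. Choose $c>0$ so small that these distances exceed $2c$ and that Proposition A.1 applies. Write $r=r_n\le c$, and call an $r$-cell *high* if it is contained in $\mathcal{L}(t+cr)$. The proposition states that

$$B(x,r/2)\text{ contains a high cell whenever } f(x)\ge t-cr.\tag{3.3}$$

Each high cell has $\mu$-mass at least $p=ar^d$. Since the cells are disjoint, at most $1/p$ of them are high. The probability that some high cell contains no observation is therefore at most $e^{-np}/p$, which is the first term of (3.1).

It remains to show that $k_n(t)=k(t)$ when every high cell contains an observation and $\Delta_n\le cr$. We check the conditions of Lemma 3.1 for $S=S_n$ and $L=\mathcal{L}(t)$.

(i) If $X_i\in S_n$, then $f(X_i)\ge t-cr$. By (3.3), the ball $B(X_i,r/2)$ meets $\mathcal{L}(t)$.

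(ii) If $x\in\mathcal{L}(t)$, then by (3.3) the ball $B(x,r/2)$ contains a high cell, and hence an observation $X_i$ with $f(X_i)\ge t+cr$. Thus $f_n(X_i)\ge t$, that is, $X_i\in S_n$. $\square$

**Proof of Corollary 3.1** Take $C_2=a$. It suffices to treat large $n$, since enlarging $C_1$ makes the bound exceed $1$ for any finite set of indices.

If $f$ is continuous, apply (3.1), noting that $\Delta_n\le\|f_n-f\|_\infty$ and that eventually $r_n\le c$ and $\varepsilon_n\le cr_n$. If $f$ is not continuous, it is not a uniform limit of continuous functions. Assumption 2 then gives $\mathbb{P}(\|f_n-f\|_\infty>\varepsilon_n)=1$ for large $n$, and the bound is trivial. Neither case uses the last term of (3.2) or the factor $2$. $\square$

## A Geometrical result

The idea is to start from the cell containing a given point and to move two cells uphill along each coordinate axis.

**Proposition A.1** *Let $f$ be continuous and satisfy Assumptions 1 and 3 (b). The following holds for all small enough $c>0$. If $0<r\le c$ and $f(x)\ge t-cr$, then some $r$-cell is contained in $B(x,r/2)\cap\mathcal{L}(t+cr)$.*

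**Proof** If the property holds for one value of $c$, it holds for all smaller ones. Suppose then that it fails for $c=1/m$, for every $m\ge1$. There are radii $\rho_m\le1/m$ and points $x_m$ with $f(x_m)\ge t-\rho_m/m$ such that, with $B_m=B(x_m,\rho_m/2)$,

$$\text{no $\rho_m$-cell is contained in } B_m\cap\mathcal{L}(t+\rho_m/m).\tag{A.1}$$

By Assumption 3 (b), we may pass to a subsequence along which $x_m\to x$. By continuity, $f(x)\ge t$. Let $Q_m$ be the $\rho_m$-cell containing $x_m$, and let $s_m=\rho_m/(6\sqrt d)$ be its side.

If $f(x)>t$, then $Q_m\subset B_m\subset\mathcal{L}(t+\rho_m/m)$ for large $m$, contrary to (A.1).

If $f(x)=t$, then $g=\nabla f(x)\ne0$. Choose $\sigma\in\{-1,1\}^d$ with $g_j=\sigma_j|g_j|$ for all $j$. Every point $y$ of the cell $Q_m+2s_m\sigma$ satisfies $s_m\le\sigma_j(y-x_m)_j\le3s_m$ for all $j$. Consequently,

$$\|y-x_m\|\le3\sqrt d\,s_m=\frac{\rho_m}{2}\qquad\text{and}\qquad\langle g,y-x_m\rangle\ge s_m\sum_j|g_j|\ge s_m\|g\|.$$

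In particular, this cell lies in $B_m$. Since $f$ is $\mathcal{C}^1$ near $x$, we have $\sup_{B_m}\|\nabla f-g\|\to0$. The mean value theorem gives, uniformly over $y$ in the cell,

$$f(y)=f(x_m)+\langle g,y-x_m\rangle+\mathrm{o}(\rho_m)\ge t+\Big(\frac{\|g\|}{6\sqrt d}-\mathrm{o}(1)\Big)\rho_m.$$

For large $m$ the right-hand side exceeds $t+\rho_m/m$, again contrary to (A.1). $\square$

## B The role of Assumption 3

Some restriction on $r_n$ is plainly needed. Take a compactly supported $\mathcal{C}^1$ density satisfying Assumption 1 with $k(t)=2$. Let $f_n=f$, and let $r_n$ equal the diameter of the support for all $n$. Then $k_n(t)\le1$, while the right-hand side of (3.2) tends to $0$.

Assumption 3 (b) does not follow from the other hypotheses. An example is a smooth density on $\mathbb{R}$ made of one bump of height $2t$ and a sequence of disjoint bumps going to infinity, with summable widths and heights increasing strictly to $t$. The next result shows that the theorem of [1] holds for no continuous density violating the condition, except vacuously, when no admissible $V$ exists.

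**Proposition B.1** *Let $f$ be continuous and satisfy Assumption 1, and suppose that $\mathcal{L}(t-\eta)$ is unbounded for every $\eta>0$. Then there are $\mathcal{C}^1$ functions $f_n$, sequences $r_n\to0$ and $\varepsilon_n=\mathrm{o}(r_n)$, and a neighborhood $W$ of $\{f=t\}$ such that, for every neighborhood $V\subset W$ and all $C_1,C_2>0$, inequality (3.2) fails for infinitely many $n$.*

**Proof** Let $\chi:\mathbb{R}^d\to[0,1]$ be smooth, equal to $1$ on an open neighborhood $W$ of $\{f=t\}$, and supported in an open set where $f$ is $\mathcal{C}^1$. For $m\ge1$, a partition of unity provides a smooth $g_m$ with $\|g_m-f\|_\infty\le1/(4m^2)$. The function

$$\varphi_m=\chi f+(1-\chi)g_m+\frac{3}{4m^2}$$

is $\mathcal{C}^1$, has the same gradient as $f$ on $W$, and satisfies $1/(2m^2)\le\varphi_m-f\le1/m^2$. In particular, the open set $U_m=\{\varphi_m>t\}\cap\{f>0\}$ is unbounded.

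Fix $m$ and build the graph with estimator $\varphi_m$ and radius $1/m$. Let $K=k(t)+1$. Choose $z_1,\dots,z_K\in U_m$ at mutual distances greater than $3$, and so far from the origin that $D=\bigcup_lB(z_l,2)$ satisfies $1-\mu(D)>\exp(-m^{-d-1})$. If $X_l\in U_m\cap B(z_l,1)$ for $l\le K$ and the other observations avoid $D$, then the graph has at least $K$ isolated vertices. This event has probability $b_m(1-\mu(D))^{n-K}$, with $b_m>0$ independent of $n$. For all large $n$, this exceeds $\exp(-nm^{-d-1})$.

Pick such an $n=n_m\ge m^{d+1}$, strictly increasing in $m$, and put $n_0=0$. For $n_{m-1}<n\le n_m$, set $f_n=\varphi_m$, $r_n=1/m$ and $\varepsilon_n=1/m^2$. The last two terms of (3.2) vanish, so at $n=n_m$ that inequality would give

$$\exp\big((C_2m-1)\,n_m m^{-d-1}\big)\le C_1m^d.$$

This is false for all large $m$. $\square$
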